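# Worst-case data requirements for calibrating a ride-hailing admission threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator that admits rides by thresholding a rolling fleet plan must choose the threshold from data. Mo et al. (2026) give a validation guarantee that weakens as candidate thresholds are added. Because the threshold is a single number, one might expect this dependence to be removable. We determine how far it can be reduced. Consider $C$ vehicles, $S$ regions, $T$ time intervals, fares at most $R$, one-interval trips, fixed regularization at most $R$, and a planning window of at least two intervals. On a grid of spacing $1/K$, the worst-case number of validation days needed to come within $\epsilon RCT$ of the best candidate with probability $1-\delta$ is of order
$$\epsilon^{-2}\Big(\min\Big\{\log K,\ \log\tbinom{C+S}{C}\Big\}+\log\tfrac1\delta\Big).$$
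This holds for $128\le K\le\infty$, small $\epsilon$ and $\delta$, $S\ge16$, and $C\ge33\log(2/\epsilon)$, with a horizon and request volume that are sufficiently large but polynomial in $C+S$. The lower bound applies to every rule based on validation streams and their replays, even with Poisson arrivals and exact forecasts. It uses time-varying demand under which the fleet records the digits of the threshold in its vehicle positions. On networks with $S=C$, the same construction shows that matching the true-forecast policy can require exponentially many historical days, and that maximizing revenue over all thresholds on one validation day is strongly NP-hard.

## 1. Introduction

A ride-hailing operator with a fixed fleet decides on each request before it sees later demand. Mo et al. (2026) propose learned spatial opportunity cost admission (LSOA) for this decision. The policy solves a regularized mean-demand plan and accepts a request when its planned service fraction reaches a threshold $\gamma$. The operator picks $\gamma$ by replaying candidates on validation days. With a finite candidate set $\mathcal G$, order $\epsilon^{-2}\log(|\mathcal G|/\delta)$ days suffice for a loss of at most $\epsilon RCT$ with probability $1-\delta$. This guarantee treats the candidates as unrelated policies and says nothing about a search over the whole unit interval.

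A small example shows how nearby thresholds come to behave differently. Two vehicles wait downtown, and all requests are high-fare rides to an airport with no return demand. The first request arrives when three more are expected, so the plan assigns it the fraction $2/4$. The second arrives when two more are expected. Its fraction is $1/3$ if the first ride was accepted and $2/3$ otherwise. The two decisions therefore reveal which of $(0,1/3]$, $(1/3,1/2]$, $(1/2,2/3]$, and $(2/3,1)$ contains $\gamma$. The fleet has made two steps of a binary search for its own threshold. It has also forgotten part of the answer, because both middle intervals leave one vehicle downtown. How long can such a search continue, and what does it cost in data?

We show that the search is limited by the number of fleet configurations, and that it can use a constant share of the information a configuration holds. Write
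$$\mathcal H:=\log\binom{C+S}{C},$$
the logarithm of the number of ways to place at most $C$ vehicles in $S$ regions. This quantity is of order $C$ when $S=C$, and of order $S\log(C/S)$ when $C\ge2S$.

Our contributions are as follows.

1. We extend the calibration guarantee to all thresholds in $(0,1)$, for any demand distribution with a finite expected request count (Theorem 1). With one-interval trips, $\log|\mathcal G|$ can be replaced by a multiple of $\mathcal H$ plus the logarithm of that count.

2. We prove a matching lower bound for rules based on validation data, under the size conditions (2) below and a polynomial horizon (Theorem 2 and Corollary 1). In this range, the guarantee of Mo et al. is tight up to a constant on uniform grids with up to $e^{\mathcal H}$ points.

3. We obtain two further limits on networks with $S=C$. There are two Poisson instances such that, for every threshold in an interval of constant length, $2^{C/10}$ historical days leave a revenue gap of order $RCT$ on one of them (Theorem 3). Approximating the best revenue on one validation day is strongly NP-hard (Theorem 4).

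Section 2.3 compares these results with the closest studies.

## 2. Literature review

Our analysis draws on work about threshold controls and about learning policy parameters from samples.

### 2.1. Thresholds on planned service

Bumpensanti and Wang (2020) and Vera and Banerjee (2021) round the acceptance fractions of a re-solved deterministic plan to allocate fixed resource budgets. Their cutoffs are set analytically. Mo et al. (2026) treat vehicles that move between regions, add a quadratic term that makes the fraction unique, and learn the cutoff. We use their model and policy without change.

### 2.2. Learning policy parameters from samples

Gupta and Roughgarden (2017) and Balcan et al. (2021) bound the data needed to tune an algorithm by counting the pieces of its performance as a function of the parameter. Our upper bound follows this approach. For inventory control, Xie et al. (2024) show that the generalization error of base-stock policies does not grow with the horizon, and that its growth for $(s,S)$ policies is at most logarithmic.

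A single parameter can also be hard to learn. Balcan et al. (2017) exhibit a one-parameter clustering family whose pseudo-dimension is linear in the number of points. Reading the digits of a parameter is the bit-extraction technique used for neural networks (Bartlett et al. 2019) and for hyperparameter tuning (Le et al. 2026).

### 2.3. Differences from key references

Mo et al. (2026) prove no lower bound for threshold selection. For demand estimation, they show that the exponent in their $D^{-1/2}$ rate is tight on a one-vehicle instance, where $D$ is the number of historical days. We study how both data requirements grow with the fleet.

The lower bounds in Section 2.2 concern other algorithms and do not transfer to LSOA, whose plan is a fixed network flow problem and whose only memory of past decisions is the fleet. We show that this plan can emulate a resistor ladder and that the fleet can then perform successive approximation. Both devices are standard in analog-to-digital conversion (Horowitz and Hill 2015).

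Sharma (2026) proves that several scalar tuning problems are NP-hard by letting the parameter encode an assignment and then testing it. Theorem 4 uses this template. The reductions for Lasso and linkage in that paper use exponentially fine numerical inputs, whereas ours uses integer request counts of linear size.

## 3. Problem description

### 3.1. Requests and admission

We take the interval length as the unit of time, so the day is $[0,T)$. A request type $z$ has an origin, a destination, an integer duration, and a reward $r_z\in[0,R]$. Request $i\in\{1,\dots,I\}$ has type $\xi_i$ and arrives at time $t_i$. Arrivals do not depend on admissions, and $\Lambda:=\mathbb E[I]<\infty$. A request is feasible if its origin has an idle vehicle and the ride ends by $T$. Vehicles move only by serving rides. Daily revenue lies in $[0,RCT]$.

At a feasible request, the plan covers the intervals $[t_i+\tau,t_i+\tau+1)$ for $\tau=0,\dots,L-1$, truncated at $T$. Let $q_{z,\tau}$ be the forecast number of further type-$z$ requests in interval $\tau$. Let $b_{s,\tau}$ count the vehicles that are in region $s$, or will reach it, by time $t_i+\tau$. For a fixed $\theta>0$, the plan maximizes
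$$r_{\xi_i}y+\theta y(1-y)+\sum_{z,\tau}\Big[r_zx_{z,\tau}+\theta x_{z,\tau}\Big(1-\frac{x_{z,\tau}}{q_{z,\tau}}\Big)\Big]\tag{1}$$
over $0\le y\le1$ and $0\le x_{z,\tau}\le q_{z,\tau}$. The sum covers rides with positive forecasts that can end by $T$. Planned rides depart at interval starts. For each $(s,\tau)$, departures from $s$ through interval $\tau$ cannot exceed $b_{s,\tau}$ plus planned arrivals at $s$ by time $t_i+\tau$.

The optimal fraction $y_i^*$ is unique, and LSOA accepts exactly when $y_i^*\ge\gamma$. All plans are solved exactly. We write $V(\gamma)$ for expected daily revenue.

### 3.2. Demand information and objective

A *selection rule* observes $D^{\rm val}$ independent validation days and returns a possibly randomized threshold $\widehat\gamma$. We consider both kinds of forecast used by Mo et al.

* **Learned forecasts.** The day is partitioned into demand contexts. The estimated rate of a type in a context is its historical count plus its count so far today, divided by the corresponding observation time. The history is fixed and known to the rule.
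* **Exact forecasts.** The plan uses the true conditional mean counts. The rule sees the validation streams and the decisions and revenues of every replay on them. It does not see the true means.

A rule is *$(\epsilon,\delta)$-accurate* for $\mathcal G$ on an instance if $V(\widehat\gamma)\ge\sup_{\gamma\in\mathcal G}V(\gamma)-\epsilon RCT$ with probability at least $1-\delta$. Let $\mathcal G_K:=\{1/K,\dots,(K-1)/K\}$ and $\mathcal G_\infty:=(0,1)$. Our construction uses the size conditions
$$\begin{gathered}L\ge2,\qquad R\ge\theta,\qquad S\ge16,\qquad C\ge33\log\frac2\epsilon,\\ T\ge100L(C+S)\log\frac{4(C+S)}{\epsilon}+\frac{180}{\epsilon}.\end{gathered}\tag{2}$$

## 4. A fleet that records its threshold

In the construction, every trip lasts one interval. Rides within one region, the *market*, pay $R$, and all other rides pay $\theta/5$. The first half of the day records the digits of $\gamma$ and determines whether half of the fleet reaches the market. Market demand arrives in the second half. Let $\Gamma:=(3/5,\,7/10]$.

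### 4.1. Rounds of demand

A *pulse of mass $q$* is a Poisson stream of one type, with constant rate and mean count $q$, on an interval of length $0.1$. Pulses are independent. A *round* lasts $L+2$ time units and contains the following pulses, with times measured from its start.

| Pulse | Time | Route | Mass |
|---|---|---|---|
| Live | $(0,0.1]$ | $o\to d$ | $m\le1/5$ |
| Feeders $e$ | $(0.5,0.6]$ | a feeder origin $\to$ a hub $h(e)$ | $q_e$ |
| Echo | $(1,1.1]$ | $o\to d$ | $m$ |
| Exits | $(1.2,1.3]$ | each hub $h\to$ the region *sink* | $Q_h$ |

Within a round, the origin $o$, the feeder origins, and the hubs are distinct regions. The destination $d$ is a hub, except in the Drain step below.

Feeders and exits shape the plan for a live request. The echo removes the effect of that request's arrival time, since the live type then always has forecast exactly $m$ in interval zero.

At a feasible live request, let $n_s$ count the vehicles at or heading to $s$. Given feeder flows $f_e\ge0$, define the load and utilization of hub $h$ by
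$$\mu_h:=n_h+\sum_{e:\,h(e)=h}f_e+(1+m)\gamma\,\mathbb 1\{h=d\},\qquad U_h:=\min\{\mu_h/Q_h,\ 3/5\}.$$
Call the flows *balanced* if two conditions hold at each feeder origin $s$. The flows from $s$ sum to $n_s$. If $n_s>0$, then $f_e/q_e+U_{h(e)}$ has a common value of at most one over the feeders from $s$.

**Lemma 1 (Admission within a round).** *Every feasible feeder, echo, or exit request has $y_i^*\le3/5$. If $3/5<\gamma\le11/15$ and the flows $f_e$ are balanced, a feasible live request is accepted if and only if $\mu_d\le(6/5-\gamma)Q_d$.*

*Proof.* See Section EC.1. $\square$

Thus thresholds in $\Gamma$ serve only live requests during the rounds. We use three simple steps, each with $m=1/5$.

* **Gate$(o\to d\mid\mathcal A)$** has the single hub $d$, with $Q_d=42/25$, and a feeder of mass $3C$ from each region in $\mathcal A$. Sending all vehicles along their feeders is balanced. The test becomes $n_d+\sum_{s\in\mathcal A}n_s\le\frac{72}{25}(\frac7{10}-\gamma)$. For $\gamma\in\Gamma$, the request is accepted exactly when $n_s=0$ for all $s\in\mathcal A\cup\{d\}$. It is always rejected for $\gamma\in(7/10,11/15]$, and hence for every $\gamma>7/10$.
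* **Move$(o\to d)$** has the single hub $d$, with $Q_d=2C$, and no feeders. At $\gamma=7/10$ we have $\mu_d\le C$, so every $\gamma\le7/10$ accepts. This remains true for any $m\le1/5$.
* **Drain** has the live route market $\to$ sink and no feeders or exits. Each ride's objective term is largest at $3/5$ of its bound, and these amounts total less than one vehicle. Hence $y_i^*=3/5$, and the request is accepted exactly when $\gamma\le3/5$.

### 4.2. Comparing the threshold with a stored number

The fourth step, **Compare**, has empty hubs $h_0,\dots,h_n$, live destination $h_0$, and $m=1/5$. Fix $B\ge16$ and inputs $c_j,e_j\ge0$ with $c_j+e_j\le B/16$ for $j=1,\dots,n$, where $c_j$ is an integer. The exit masses are
$$Q_0=\frac95+\frac1B,\qquad Q_j=\frac{(B-1)^2}{B}\quad(1\le j<n),\qquad Q_n=B-1.$$
*Link $j$* is a region holding one vehicle. It has a feeder of mass $1/(1-\phi_j)$ to $h_{j-1}$ and a feeder of mass $1/\phi_j$ to $h_j$, where $\phi_j:=3/5+e_j/(B-1)$. Another region holding $c_j$ vehicles may have a feeder of mass $3C$ to $h_j$. If there is no such region, $c_j=0$. Define
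$$A:=\frac{3B+2}{5}\sum_{j=1}^nB^{-j}\in\Big(\frac35,\frac23\Big],\qquad\chi(\gamma):=\frac{84}{25}-A-4\gamma .$$

**Lemma 2 (Exact comparison).** *For $\gamma\in\Gamma$, a feasible live request in Compare is accepted if and only if $\sum_{j=1}^n(c_j+e_j)B^{-j}\le\chi(\gamma)$.*

*Proof.* See Section EC.2. $\square$

The comparison is exponentially precise, although no forecast needs to be. The quadratic terms in (1) make the forecast rides act as resistors, and each link divides the influence of the next input by $B$.

### 4.3. The operating day

Choose integers $n\ge1$ and $M\ge2$ with
$$n\le\min\{C,S\}/8,\qquad nM\le\max\{C,S\}/4.\tag{3}$$
The fleet will store a word $\beta\in\{0,\dots,M-1\}^n$. If $C\le S$, we use the *position code*, which stores digit $\beta_j$ as one vehicle in region $a_{j,\beta_j}$. If $C>S$, we use the *count code*, which stores it as $\beta_j$ vehicles in region $a_j$.

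Set $B=16M$ and $\sigma=1$. With the position code, we also allow $B=M=16$ and $\sigma=1/16$. The value of a word is $X(\beta):=\sigma\sum_j\beta_jB^{-j}$. Let $\beta(\gamma)$ be the word of largest value not exceeding $\chi(\gamma)$, or the zero word if $\chi(\gamma)<0$.

Besides the storage regions, the network contains $p_1,\dots,p_n$, the hubs $h_0,\dots,h_n$, and regions named depot, start, flag, buffer, spare, market, and sink. One vehicle begins at each $p_j$, and the others begin at the depot. Let $N:=\lfloor C/2\rfloor$. By (3), there are enough regions, and enough vehicles for the schedule below.

**Test$(k,v)$** is Compare with live route start $\to h_0$, arranged so that its sum equals $X(\beta_1,\dots,\beta_{k-1},v,0,\dots,0)$.

* For $j\ge k$, link $j$ is $p_j$, with $e_k=\sigma v$ and $e_j=0$ for $j>k$.
* For $j<k$ in the position code, each region $a_{j,v'}$ has the feeders of link $j$ with $e_j=\sigma v'$. Only the occupied region contributes.
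* For $j<k$ in the count code, link $j$ is $p_j$ with $e_j=0$, and $a_j$ supplies $c_j$.

**Transfer$(s\mid s')$** is Gate(depot $\to$ buffer $\mid\{s'\}$) followed by Move(buffer $\to s$).

Given *lottery masses* $\lambda_{k,v}\in[0,1/5]$, the day proceeds as follows.

1. For each stage $k=1,\dots,n$, run Gate(depot $\to$ start $\mid\varnothing$). Then, for $v=M-1,\dots,0$:
   * (a) Run Test$(k,v)$ if $v\ge1$, and Move(start $\to h_0$) if $v=0$.
   * (b) Run *lottery $(k,v)$*, a single round of Move($h_0\to$ flag) with $m=\lambda_{k,v}$.
   * (c) In the position code, run Move$(h_0\to a_{k,v})$. In the count code, run Move($h_0\to$ spare) and, if $v\ge1$, Transfer($a_k\mid$ start).
2. Run Transfer(market $\mid$ flag) $N$ times, and then Drain $C$ times.
3. From time $T/2$, place $\lfloor T/4\rfloor$ pulses of within-market requests two time units apart, each of mass $N/4$.

Each step other than a lottery is repeated for $\nu:=\lceil5\log(4(C+S)/\epsilon)\rceil$ consecutive rounds. There are at most $5nM+n+2C\le4(C+S)$ steps, so under (2) the rounds end by $T/2$. The expected total fare of market requests is $W:=R(N/4)\lfloor T/4\rfloor\ge RCT/60$.

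**Proposition 1 (Revenue as a function of the digits).** *Assume (2) and (3) with $\epsilon\le1/100$. Let the forecasts be the integrals of the rates above, except that they may use any lottery masses in $[0,1/5]$.*

*(i) Every word equals $\beta(\gamma)$ throughout a half-open subinterval of $\Gamma$ of length $\sigma B^{-n}/4$.*

*(ii) For every $\gamma\in(0,1)$, the decisions on a given stream do not depend on the lottery masses used in the forecasts.*

*(iii) We have $\Lambda\le(C+S)^2T$ and $|V(\gamma)/W-\psi(\gamma)|\le2\epsilon$ for every $\gamma\in(0,1)$, where*
$$\psi(\gamma):=\mathbb 1\{\gamma\in\Gamma\}\exp\Big(-\sum_{k=1}^n\lambda_{k,\beta_k(\gamma)}\Big).$$

*These statements also hold if every arrival is delayed to the end of its pulse.*

*Proof.* See Section EC.3. $\square$

By choosing one threshold, the operator in effect makes $n$ separate choices among $M$ lotteries each. A live request in any chosen lottery sends a vehicle to the flag, which keeps the fleet out of the market for the day.

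## 5. Calibration and revenue bounds

Sections 5.1 and 5.2 give upper and lower bounds on the number of validation days. Section 5.3 turns to historical data, and Section 5.4 to computation.

### 5.1. A guarantee without a grid

Suppose every trip, including any in progress at time zero, lasts at most $\bar\ell$ intervals. Let $L':=\min\{L,\bar\ell+1\}$ and $\mathcal N:=\binom{C+SL'}{C}$.

**Theorem 1 (Calibration over all thresholds).** *Let $\mathcal G$ be finite or equal to $(0,1)$, and let $\widehat\gamma$ maximize mean validation revenue over $\mathcal G$. There is an absolute constant $c$ such that, under either kind of forecast and with probability at least $1-\delta$,*
$$\sup_{\gamma\in\mathcal G}V(\gamma)-V(\widehat\gamma)\le c\,RCT\sqrt{\frac{\log\min\{|\mathcal G|,\,2+\Lambda\mathcal N\}+\log(2/\delta)}{D^{\rm val}}}.$$
*If $L=1$, then $\mathcal N$ can be replaced by $C$.*

*Proof.* See Section EC.4. $\square$

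The plan sees earlier decisions only through the supplies $b_{s,\tau}$. Each request can therefore receive at most $\mathcal N$ different fractions, however many decision sequences lead to it.

### 5.2. A matching lower bound

**Theorem 2 (Necessary validation days).** *There is an absolute constant $c'>0$ with the following property. Let $\epsilon\le1/4000$, $\delta\le1/4$, and $128\le K\le\infty$, and assume (2). For each kind of forecast, there is a finite family of instances such that every rule that is $(\epsilon,\delta)$-accurate for $\mathcal G_K$ on the whole family needs*
$$D^{\rm val}\ge c'\,\frac{\min\{\log K,\mathcal H\}+\log(1/\delta)}{\epsilon^2}.$$
*The instances have one-interval trips, rewards in $\{\theta/5,R\}$, and $\Lambda\le(C+S)^2T$. They differ only in their demand distributions. With exact forecasts, arrivals are Poisson with piecewise constant rates. With learned forecasts, the instances share one history.*

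*Proof.* See Section EC.5. $\square$

**Corollary 1 (Sample complexity).** *Assume the conditions of Theorem 2 and $\log T=O(\mathcal H)$, which holds if $T$ is polynomial in $C+S$. Over instances with one-interval trips and $\Lambda\le(C+S)^2T$, the least number of days that permits an $(\epsilon,\delta)$-accurate rule for $\mathcal G_K$ is*
$$\Theta\big(\epsilon^{-2}(\min\{\log K,\mathcal H\}+\log(1/\delta))\big).$$

*Proof.* We have $\mathcal N\le\binom{C+2S}{C}\le e^{2\mathcal H}$ and $C+S\le e^{\mathcal H}$. Thus $\log(2+\Lambda\mathcal N)=O(\mathcal H)$, and Theorems 1 and 2 match. $\square$

Maximizing validation revenue is therefore minimax optimal up to a constant in this range. The result also shows the statistical cost of crediting a vehicle at its destination. With $S=C$, a polynomial horizon satisfying (2), and fixed small $\epsilon$ and $\delta$, calibration over $(0,1)$ takes $O(\log C)$ days when $L=1$ and $\Theta(C)$ days when $L=2$.

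### 5.3. Historical data at a fixed threshold

Mo et al. (2026, Theorem 3) bound the revenue difference between learned and exact forecasts by $O(D^{-1/2})$ under Poisson arrivals and a margin condition. A threshold that nearly ties with a planned fraction can make this convergence slow. The next result shows that slow convergence is not confined to a few such thresholds.

**Theorem 3 (Necessary historical days).** *Let $R\ge\theta$ and $L=2$, and let $C=S$ be a sufficiently large multiple of 64. There are two Poisson instances, with $T=O(C\log C)$ and $\Lambda\le4C^2T$, and an interval of thresholds of length at least $1/70$ with the following property. Take any $\gamma$ in the interval and any method of forecasting from $D\le2^{C/10}$ independent historical days and the arrivals seen so far. On at least one of the instances, the expected revenue of LSOA with these forecasts, averaged over histories, differs from its expected revenue with exact forecasts by at least $RCT/1000$.*

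*Proof.* See Section EC.6. $\square$

For a given method and $D$, one of the two instances thus has this gap on a set of thresholds of measure at least $1/140$. Apart from $R$ and the margin constant, every factor in the bound of Mo et al. is polynomial in $C$ on these instances. That constant therefore cannot be replaced by a polynomial in the problem size, even after excluding a vanishing fraction of thresholds.

### 5.4. Computing the best threshold

**Theorem 4 (Hardness of calibration).** *Fix $\zeta\in(0,1)$. Given a network, a history, and one validation day, it is NP-hard to approximate the largest LSOA revenue on that day over $\gamma\in(0,1)$ within a factor $T^{1-\zeta}$. This holds with learned forecasts, $L=2$, $S=C$, one-interval trips, and all numbers written in unary.*

*Proof.* See Section EC.7. $\square$

## 6. Conclusion and Discussion

A common admission threshold is one number, but replanning lets the fleet read many of its digits. In the range covered by Corollary 1, the worst-case cost of calibration is set by the smaller of two counts: the candidate thresholds and the fleet configurations. A coarse grid therefore saves data as well as computation, although it may miss the best threshold.

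These are worst-case statements. They use exact solves, a fixed $\theta$, sharply time-varying demand, and large constants. They do not suggest that the 19-point grid of Mo et al. overfits their experiments. They show that a stronger general guarantee needs a condition beyond Poisson arrivals and accurate forecasts. We have not determined whether stationary demand is such a condition, or whether the dependence on trip duration in Theorem 1 is necessary.

# Electronic Companion

## EC.1. Proof of Lemma 1

Requests in a round arrive by time $1.3$. Their rides and planning windows therefore end before the next round begins.

At a feeder, echo, or exit request, all remaining demand in the window lies in interval zero, so no planned ride uses a vehicle after drop-off. Reducing $y$ is then always feasible. The term $\theta y/5+\theta y(1-y)$ is strictly decreasing above $3/5$, which proves the first claim.

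Now consider a live request. The feeders lie in interval zero and the exits in interval one. The live type has forecast $m$ in interval zero and at most $m$ in interval one. A vehicle dispatched earlier in the same pulse is available at $d$ in interval one. All other vehicles are idle.

Divide the objective by $2\theta$. A ride with bound $q$ and flow $x$ then has marginal value $3/5-x/q$. The current request and its interval-zero forecast have the same route and reward, so they receive the same fraction. We merge them into one flow $x=(1+m)y$ with bound $1+m$, as in Mo et al. (2026, Section EC.1.3). Acceptance means that the optimal $x$ is at least $x_0:=(1+m)\gamma$.

Next, optimize out the rides in interval one. Hub $h$ contributes a differentiable concave function of its load, with derivative $3/5-U_h$. The remaining echo contributes a concave function of $n_o-x$ that is at its maximum when $n_o-x\ge3m/5$. This holds for all $x\le x_0$, because $x_0+3m/5\le22/25+3/25=1\le n_o$. We obtain a concave objective $F(x,f)$ whose constraints on $x$ and $f$ are separate.

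Let $f$ be balanced. It is feasible because $f_e/q_e\le1$. At $(x_0,f)$, the derivative in $f_e$ is $6/5-f_e/q_e-U_{h(e)}$. At each occupied feeder origin, these derivatives are equal and positive and the supply is exhausted. Flows from empty origins must be zero. Hence $\nabla_fF\cdot(f'-f)\le0$ for every feasible $f'$.

The left derivative in $x$ is $g:=6/5-\gamma-U_d$. Zero is a supergradient of the echo term at $x_0$, so concavity gives
$$F(x,f')\le F(x_0,f)+g\,(x-x_0)\quad\text{for all feasible }(x,f').$$
If $g\ge0$, no point with $x<x_0$ improves on $(x_0,f)$, so the unique optimum has $x\ge x_0$. If $g<0$, no point with $x\ge x_0$ improves on it, while a small decrease in $x$ does. Thus the request is accepted exactly when $U_d\le6/5-\gamma$. Since $6/5-\gamma<3/5$, this is the stated test. $\square$

## EC.2. Proof of Lemma 2

We construct balanced flows. Write $X:=\sum_j(c_j+e_j)B^{-j}$. The bounds on the inputs give $X\le1/15$ and $\phi_j\in[3/5,2/3]$.

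Let link $j$ send $f_j$ to $h_{j-1}$ and $1-f_j$ to $h_j$. Its balance equation $f_j(1-\phi_j)+U_{j-1}=(1-f_j)\phi_j+U_j$ is equivalent to
$$f_j=\phi_j+U_j-U_{j-1}.\tag{EC.1}$$
Set $f_{n+1}:=0$ and $\phi_{n+1}:=0$. If no utilization is truncated, the loads satisfy
$$Q_0U_0=\tfrac65\gamma+f_1,\qquad Q_jU_j=c_j+1-f_j+f_{j+1}\quad(1\le j\le n).\tag{EC.2}$$
Substituting (EC.1) gives the linear system
$$Q_jU_j+\sum_{0\le k\le n:\,|k-j|=1}(U_j-U_k)=g_j\qquad(0\le j\le n),\tag{EC.3}$$
where $g_0=\frac65\gamma+\phi_1$ and $g_j=c_j+1-\phi_j+\phi_{j+1}$ for $j\ge1$. The matrix is strictly diagonally dominant, so the system has a unique solution. We define $f_j$ from this solution by (EC.1).

We first compute $U_0$. Multiplying equation $j$ of (EC.2) by $B^{-j}$ and summing gives
$$\begin{aligned}\sum_{j=0}^nB^{-j}Q_jU_j&=\tfrac65\gamma+\sum_{j=1}^nB^{-j}\big(c_j+1+(B-1)f_j\big)\\&=\tfrac65\gamma+X+A+(B-1)\sum_{j=1}^nB^{-j}(U_j-U_{j-1}).\end{aligned}$$
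By the choice of the exit masses, $U_1,\dots,U_n$ cancel. Since $Q_0+(B-1)/B=14/5$, we are left with
$$\tfrac{14}5U_0=\tfrac65\gamma+X+A.\tag{EC.4}$$
In particular, $U_0\le\frac5{14}(\frac{21}{25}+\frac1{15}+\frac23)<\frac35$.

We next check that the flows are balanced. Every $g_j$ is positive, so (EC.3) at a minimizing index shows that all $U_j$ are positive. For $j\ge1$, we have $g_j\le B/16+16/15$ and $Q_j\ge B-2$, so
$$(g_j+6/5)/Q_j\le7/30.$$
If the largest $U_j$ has $j\ge1$, then (EC.3) bounds it by $g_j/Q_j$. Hence all $U_j$ are below $3/5$, and no truncation occurs. Applying (EC.3) again gives $U_j\le(g_j+6/5)/Q_j\le7/30$ for $j\ge1$.

By (EC.1), $0\le f_j\le2/3+7/30<1$. The common value at link $j$ is $f_j(1-\phi_j)+U_{j-1}\le2/5+3/5=1$. At a feeder of mass $3C$, the value is at most $1/3+3/5<1$. The flows are therefore balanced.

By Lemma 1, the request is accepted exactly when $U_0\le6/5-\gamma$. By (EC.4), this is $X\le\chi(\gamma)$. $\square$

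## EC.3. Proof of Proposition 1

**Part (i).** Since $M\le B$, word values increase in lexicographic order with gaps of at least $\sigma B^{-n}$. Also $X(\beta)+\sigma B^{-n}\le\sigma M/B=1/16$. Thus $\beta(\gamma)=\beta$ whenever $\chi(\gamma)\in[X(\beta),X(\beta)+\sigma B^{-n})$. These thresholds form an interval of length $\sigma B^{-n}/4$ inside $(0.65,0.69)$.

**Part (ii).** If $\gamma>7/10$, no vehicle ever moves. The only live requests from initially occupied regions belong to Gates and are rejected, and Lemma 1 rejects all other requests in the rounds.

Suppose $\gamma\le7/10$. A lottery mass enters only the plans for the live and echo requests of its own round. A feasible live request is accepted for every $m\le1/5$. A feasible echo request has $y_i^*=3/5$ for every such $m$, since its destination has no later demand and $\frac35(1+m)<1$.

**Part (iii).** The masses in a round total at most $3+6\max\{C,S\}+3Cn\le(C+S)^2$. The mass of a market pulse is smaller. There are at most $T$ rounds and market pulses, which gives the bound on $\Lambda$.

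Let $E$ be the event that every step other than a lottery receives at least one live request. Then $\mathbb P(E^c)\le4(C+S)e^{-\nu/5}\le\epsilon$. We first determine the market supply at time $T/2$ on $E$. It is zero if $\gamma>7/10$. It is also zero if $\gamma\le3/5$, because each of the $C$ Drain steps removes a vehicle whenever the market has one.

Let $\gamma\in\Gamma$, so that only live requests are served in the rounds. The buffer is empty before and after each Transfer, because its Gate admits at most one vehicle and its Move removes that vehicle. No vehicle ever leaves the flag or a region $p_j$.

Suppose that before stage $k$, the flag, the start, and $h_0,\dots,h_n$ are empty, and that $\beta_1(\gamma),\dots,\beta_{k-1}(\gamma)$ are stored. The first Gate puts exactly one vehicle at the start. By Lemma 2, this vehicle moves to $h_0$ at the largest $v\ge1$ with $X(\beta_1,\dots,\beta_{k-1},v,0,\dots,0)\le\chi(\gamma)$, or at $v=0$ if there is none. This value is $\beta_k(\gamma)$.

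If lottery $(k,\beta_k(\gamma))$ has a live request, the vehicle goes to the flag. Otherwise it leaves $h_0$ in step (c), so every other lottery in the stage finds $h_0$ empty. In the position code, the vehicle reaches $a_{k,\beta_k(\gamma)}$. In the count code, the start is empty during Transfer exactly for $v=\beta_k(\gamma),\dots,1$, so $a_k$ receives $\beta_k(\gamma)$ vehicles.

By induction, the flag is empty after stage $n$ exactly when none of the $n$ lotteries $(k,\beta_k(\gamma))$ has a live request. The market then receives $N$ vehicles, and otherwise it receives none. The Drain steps remove no vehicle. The probability that these $n$ live pulses are all empty is $\psi(\gamma)$.

Thus, for every $\gamma$, the market has $N$ vehicles with probability at least $\psi(\gamma)-\epsilon$, and it is nonempty with probability at most $\psi(\gamma)+\epsilon$. These events are independent of the market pulses.

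Suppose the market has $N$ vehicles. All of them are idle when a market pulse begins. If the pulse has $P\le N/2$ requests, each request finds at least $N/2+1$ idle vehicles and an interval-zero forecast of at most $N/4$. Its ride returns by interval one and $R\ge\theta$, so $y_i^*=1$. For $P\sim\text{Poisson}(N/4)$, Markov's inequality applied to $2^P$ gives
$$\frac{\mathbb E[P\,\mathbb 1\{P>N/2\}]}{N/4}=\mathbb P(P+1>N/2)\le2e^{N/4}2^{-N/2}\le2e^{-C/33}\le\epsilon.$$
Expected market revenue therefore lies between $(\psi(\gamma)-2\epsilon)W$ and $(\psi(\gamma)+\epsilon)W$.

It remains to bound the low fares. Order the regions in eight levels:
$$\{\text{depot},p_j\},\ \{\text{start}\},\ \{h_0\},\ \{\text{flag}\},\ \{\text{buffer}\},\ \{\text{storage, spare, market}\},\ \{h_1,\dots,h_n\},\ \{\text{sink}\}.$$
Every low-fare ride goes to a later level, except the feeders $a_{1,v}\to h_0$. A vehicle uses such a feeder at most once, since it can enter $a_{1,v}$ only in stage 1 and these feeders occur only later. Each vehicle thus serves at most 11 low-fare rides, under any threshold. Their total fare is at most $11C\theta/5\le3RC\le\epsilon W$, which proves (iii).

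The proof uses only the counts in the pulses and the fact that each arrival lies in its pulse. It therefore also covers delayed arrivals. $\square$

## EC.4. Proof of Theorem 1

The bound with $|\mathcal G|$ is Theorem 1 of Mo et al. (2026). We prove the bound with $2+\Lambda\mathcal N$.

Fix a day. The forecasts at request $i$ do not depend on earlier admissions, so the array $(b_{s,\tau})$ determines both feasibility and $y_i^*$. With $b_{s,-1}:=0$, the increments $b_{s,\tau}-b_{s,\tau-1}$ are nonnegative integers that sum to at most $C$ and vanish for $\tau\ge L'$. There are at most $\mathcal N$ such arrays. If $L=1$, the plan separates by origin, and $y_i^*$ depends only on the idle count at the request's origin, which takes at most $C$ positive values.

Let $Y$ be the set of fractions obtained from all requests of the day and all arrays. Then $|Y|\le I\mathcal N$. If $[\gamma,\gamma')$ contains no point of $Y$, induction on $i$ shows that $\gamma$ and $\gamma'$ make the same decisions. Daily revenue is thus a left-continuous step function of $\gamma$. In particular, the empirical maximum exists, and suprema over $(0,1)$ can be taken over the rationals.

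Let $\bar I$ be the mean request count over the validation days. Pool their sets $Y$ with multiplicity, and let $j(\gamma)$ count the pooled points below $\gamma$. For $t\in(0,1]$, group the thresholds by $\lfloor j(\gamma)/(t^2D^{\rm val})\rfloor$. There are at most $1+\bar I\mathcal N/t^2$ groups. Two thresholds in one group earn different revenues on fewer than $t^2D^{\rm val}$ days. After dividing revenues by $RCT$, the empirical $L_2$ covering number at radius $t$ therefore satisfies $\operatorname{cov}(t)\le1+\bar I\mathcal N/t^2$.

We use the following consequence of symmetrization, Dudley's entropy bound, and the bounded differences inequality (Boucheron et al. 2013). For a class of $[0,1]$-valued functions, with probability at least $1-\delta$, every sample mean is within
$$\frac{c_1}{\sqrt{D^{\rm val}}}\Big(\mathbb E\int_0^1\sqrt{\log(2\operatorname{cov}(t))}\,dt+\sqrt{\log(1/\delta)}\Big)$$
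of its expectation, where $c_1$ is an absolute constant. By Jensen's inequality, the expected integral is $O(\sqrt{\log(2+\Lambda\mathcal N)})$. The empirical maximizer loses at most twice the uniform deviation. $\square$

## EC.5. Proof of Theorem 2

We hide a word in the lottery masses and apply a standard Fano-type argument (see Gerchinovitz et al. 2020).

**Choice of $n$ and $M$.** Let $n_0:=\lfloor\min\{C,S\}/8\rfloor$ and $M_0:=\lfloor2\max\{C,S\}/\min\{C,S\}\rfloor$. This pair satisfies (3). The bound $\binom{a}{k}\le(ea/k)^k$ gives
$$\mathcal H\le16n_0\log(2eM_0)\le64n_0\log M_0.$$
Starting from $(n,M)=(1,2)$, raise $n$ to $n_0$ and then $M$ to $M_0$, one unit at a time. Take the last pair with $M^{7n}\le K$. The first pair qualifies because $K\ge128$. Each increase at most doubles $n\log M$, so
$$n\log M\ge\min\{\log K,\mathcal H\}/64.\tag{EC.5}$$
Use $B=16M$ and $\sigma=1$. Since $4B^n\le M^{7n}\le K$, Proposition 1(i) shows that every word is $\beta(\gamma)$ for some $\gamma\in\mathcal G_K\cap\Gamma$.

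**The instances.** Let $\eta:=2000\epsilon\le1/2$. Under $\mathbb P_0$, every lottery mass is $1/(5n)$. For a word $w$, the distribution $\mathbb P_w$ lowers $\lambda_{k,w_k}$ to $(1-\eta)/(5n)$ for each $k$. The family consists of the distributions $\mathbb P_w$. With exact forecasts, Proposition 1 applies directly.

With learned forecasts, delay every arrival to the end of its pulse and break ties in a fixed order of types. Make each pulse interval a context, and let the rest of the day be one further context. Choose a history whose counts are $D$ times the masses of $\mathbb P_0$, where $D$ is a common denominator of these masses. At an arrival, the current pulse has ended, later pulses have not been observed today, and the remaining context has estimate zero. The learned forecasts are thus the integrals of the rates of $\mathbb P_0$, and Proposition 1 again applies.

In both settings, Proposition 1(ii) shows that the replays are the same function of the stream under $\mathbb P_0$ and every $\mathbb P_w$. A selection rule is therefore a single randomized function of the validation streams.

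**Accuracy requires recovering most digits.** Under $\mathbb P_w$, a threshold in $\Gamma$ whose word agrees with $w$ in $a$ positions has $\psi=\exp(-1/5+\eta a/(5n))$. Let $G$ be the event that $\widehat\gamma\in\Gamma$ and that $\beta(\widehat\gamma)$ agrees with $w$ in more than $3n/4$ positions. Outside $G$, the value $\psi(\widehat\gamma)$ is below its maximum over $\mathcal G_K$ by at least $e^{-1/5}\eta/20\ge\eta/25$. By Proposition 1(iii), the revenue loss is then at least
$$(\eta/25-4\epsilon)W=76\epsilon W>\epsilon RCT.$$

**Information needed for recovery.** Draw $w$ uniformly. Let $p$ be the probability of $G$ when the days follow $\mathbb P_w$, and let $q$ be its probability when they follow $\mathbb P_0$. Accuracy gives $p\ge1-\delta\ge3/4$.

Under $\mathbb P_0$, the output is independent of $w$, so the number $a$ of agreements is binomial with parameters $n$ and $1/M$. Hence $q\le1/2$. Markov's inequality applied to $M^a$, together with $2-1/M\le M^{5/8}$ for integers $M\ge2$, also gives
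$$q\le(2-1/M)^nM^{-3n/4}\le M^{-n/8}.$$

Let $J$ denote the sum of the two Kullback–Leibler divergences between a pair of distributions. For Poisson laws with means $\lambda$ and $\lambda'$, it equals $(\lambda-\lambda')\log(\lambda/\lambda')$. The laws $\mathbb P_w$ and $\mathbb P_0$ differ only in the counts of $n$ live pulses and $n$ echoes. For one day,
$$J(\mathbb P_w,\mathbb P_0)=2n\cdot\frac{\eta}{5n}\log\frac1{1-\eta}\le\eta^2.$$
Apply the data-processing inequality to the indicator of $G$, under the two joint laws of $w$ and the validation days. Since $q\delta\le1/8$,
$$\begin{aligned}D^{\rm val}\eta^2&\ge(p-q)\log\frac{p(1-q)}{q(1-p)}\ge\frac14\log\frac{3}{8q\delta}\\&\ge\frac18\log\frac1{q\delta}\ge\frac{n\log M}{64}+\frac18\log\frac1\delta.\end{aligned}$$
Substituting $\eta=2000\epsilon$ and (EC.5) completes the proof. $\square$

## EC.6. Proof of Theorem 3

Write $C=S=64n$. Use the position code with $B=M=16$, $\sigma=1/16$, and $\epsilon=1/100$, and let $T$ be the smallest integer satisfying (2). Set $\lambda_{n,v}=1/5$ for odd $v$, and set all other lottery masses to zero. Call this instance $\mathbb P$.

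Obtain $\mathbb P'$ by adding $16^{-n}$ to $e_1$ in every feeder of link 1. The inputs remain at most $B/16=1$, so Lemma 2 applies. Proposition 1(iii) therefore holds for $\mathbb P'$ with $\chi(\gamma)$ replaced by $\chi(\gamma)-16^{-n-1}$.

Consider the thresholds with $16^{-n-1}\le\chi(\gamma)<1/16$. They form a subinterval of $\Gamma$ of length at least $15/1024>1/70$. Under $\mathbb P$, the word $\beta(\gamma)$ is the base-16 expansion of $\lfloor16^{n+1}\chi(\gamma)\rfloor$. Under $\mathbb P'$, it is the expansion of that integer minus one. The last digits have opposite parity, so the two exact-forecast revenues differ by at least
$$(1-e^{-1/5}-4\epsilon)W\ge RCT/450.$$

The instances differ in at most 32 masses per round. Each of these masses is at least one and changes by $O(16^{-n})$. The Kullback–Leibler divergence of a Poisson law with mean $\lambda'$ from one with mean $\lambda$ is at most $(\lambda'-\lambda)^2/\lambda$. Over the $D$ historical days and the operating day, the divergence is thus $O((D+1)T2^{-8n})$. This tends to zero uniformly over $D\le2^{C/10}=2^{6.4n}$.

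The learned policy's revenue is the same $[0,RCT]$-valued function of these days, and of any internal randomness, on both instances. By Pinsker's inequality, its two expected revenues differ by $o(RCT)$, uniformly over thresholds and forecasting methods. For large $n$, the triangle inequality gives a gap of at least $RCT/1000$ on one instance. $\square$

## EC.7. Proof of Theorem 4

We reduce from 3-SAT with $n\ge2$ variables. Take $C=S=8n$, $L=2$, and $R=\theta=5$. Use the position code with $M=2$, $B=32$, and $\sigma=1$, so that words are truth assignments. Omit the lotteries and use one round per step.

After stage $n$, insert Gate(depot $\to$ flag $\mid\mathcal A$) for each clause. Here $\mathcal A$ contains the regions $a_{j,v}$ for which setting variable $j$ to $v$ satisfies the clause. Let $T_0\ge16$ be the total number of steps. Set $T=T_0^k$ for a fixed integer $k>1/\zeta$, so that the rounds end by $T/2$.

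Choose the contexts and the history as in Section EC.5, using the masses of this schedule. These masses are $O(C)$ and have a common denominator that does not depend on the formula. The historical counts are therefore integers of size $O(C)$. The validation day has one request at the end of each live pulse, $N$ requests at the end of each market pulse, and no others. The whole input has polynomial size in unary.

Every step receives a live request, so the pathwise argument in Section EC.3 applies. For $\gamma\notin\Gamma$, the market is empty at time $T/2$. For $\gamma\in\Gamma$, the fleet stores $\beta(\gamma)$, and a vehicle reaches the flag exactly when this assignment violates a clause. By Proposition 1(i), every assignment occurs.

If the formula is satisfiable, some threshold brings $N=4n$ vehicles to the market. Each market request then has no forecast in interval zero and is accepted. Revenue is at least $RN\lfloor T/4\rfloor\ge RT$. If the formula is unsatisfiable, every threshold serves only live requests and earns at most $RT_0$. The ratio of these bounds is $T^{1-1/k}>T^{1-\zeta}$. $\square$
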